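# The Optimal Quantum Shannon Impossibility with Imperfect Secrecy and Correctness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Chung proved that encrypting $n$ qubits against an entangled adversary, with a classical key $K$, secrecy error $\epsilon$ and correctness error $\gamma$, requires $\log|K|\ge 2n+\log(1-\gamma-\sqrt{2\epsilon})$. We find the optimal form of this bound. Under their working definition of secrecy, and whenever $\epsilon+\gamma<1$, we show that
$$\log|K|\ \ge\ 2n+2\log\left(\sqrt{(1-\epsilon)(1-\gamma)}-\sqrt{\epsilon\gamma}\right).$$
For fixed $\epsilon$ and $\gamma$, an explicit scheme that appends $2n$ classical bits to the ciphertext meets this bound within $O(2^{-n})$ bits. If secrecy is instead measured by the distance to a fixed state, the optimal key length changes by $\log(1-\epsilon)$, to the same accuracy.

## I. Introduction

Shannon showed that perfect secrecy costs one key bit per message bit [1]. For classical schemes this conclusion survives small errors in secrecy and in decryption [2]. A quantum message costs twice as much: perfect encryption of $n$ qubits needs a key of entropy $2n$, and a random Pauli operator achieves this [3–5].

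If the adversary is not entangled with the message, a small constant secrecy error roughly halves the key [6, 7]. Entropy bounds in that setting, and exact tradeoffs for a single qubit, appear in [8, 9]. We consider adversaries who may be entangled with the message. For invertible encryption with secrecy error $\epsilon$, Desrosiers and Dupuis [10] proved a bound which, in the form recorded in [11], reads
$$\log|K|\ge 2n+2\log(1-\epsilon). \tag{1}$$
Here $|K|$ is the number of keys. Lai and Chung [11] also allowed a correctness error $\gamma$ and obtained
$$\log|K|\ge 2n+\log(1-\gamma-\sqrt{2\epsilon}). \tag{2}$$
We know of no later improvement of Eq. (2). It gives no information once $\gamma+\sqrt{2\epsilon}\ge1$, and at $\gamma=0$ it is weaker than Eq. (1).

We determine the tradeoff between the key length and the two errors. For $\epsilon+\gamma<1$, put
$$\Lambda=\left(\sqrt{(1-\epsilon)(1-\gamma)}-\sqrt{\epsilon\gamma}\right)^2 .$$
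Two definitions of secrecy against entangled adversaries are given in [11]. The working definition there compares the encryptions of two messages, and we call it *pairwise* secrecy. The other compares an encryption with a fixed state. Let $K_{\rm pw}$ and $K_{\rm fs}$ be the least numbers of keys under the two definitions. Theorems 4 and 8 show that, for every $n$,
$$\Lambda\,4^n\ \le\ K_{\rm pw}\ <\ \Lambda\,4^n+2\cdot2^n, \tag{3}$$
$$(1-\epsilon)\Lambda\,4^n\ \le\ K_{\rm fs}\ <\ (1-\epsilon)\Lambda\,4^n+3\cdot 2^n. \tag{4}$$
Both lower bounds are strictly stronger than Eq. (2) whenever $\epsilon>0$. They hold for ciphertexts of any finite dimension. They also remain true when $\log|K|$ is replaced by the Rényi entropy of order $1/2$ of the key. When $\epsilon+\gamma\ge1$, no key is needed.

We prove two further results for $\epsilon+\gamma<1$. The least Shannon entropy of the key is $2n\left(1-\frac{\epsilon}{1-\gamma}\right)$, up to $O(1/(1-\gamma))$ bits (Theorem 9). Also, Eq. (3) holds for the encryption of $2n$ classical bits into quantum ciphertexts, whereas classical ciphertexts need $(1-\epsilon-\gamma)4^n$ keys (Theorem 10). Thus, for fixed positive errors and large $n$, quantum ciphertexts need strictly fewer keys.

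Our lower bounds do not pass through the fidelity. We add up the tests performed by the decoders for the different keys and work with the resolvent of the sum. Merging tests through a function of their sum is an idea familiar from the Hayashi–Nagaoka inequality [12] and the quantum OR lemma [13]. Our construction uses a public random Pauli operator in the way that teleportation through an imperfect entangled state does [14]. The threshold $\epsilon+\gamma=1$ also appears in recent strong converses for private communication over noisy channels [15, 16].

Sec. II collects the facts that we use. Sec. III gives the definitions and the encryption schemes. The impossibility results are proved in Sec. IV and compared with the earlier bounds in Sec. V.

## II. Preliminaries

All Hilbert spaces are finite dimensional, logarithms are to base two, and $d=2^n$. We write $\pi_A$ for the maximally mixed state of a system $A$, and we often omit tensor factors of the identity. The projector onto $d^{-1/2}\sum_j|j\rangle|j\rangle$ is denoted by $\Phi$.

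As in [11], $\|X\|_{\rm tr}=\frac12\operatorname{tr}\sqrt{X^\dagger X}$. If two states satisfy $\rho\ge\tau$ and $\sigma\ge\tau$ for some $\tau\ge0$, then the triangle inequality gives
$$\|\rho-\sigma\|_{\rm tr}\le 1-\operatorname{tr}\tau. \tag{5}$$
The Powers–Størmer inequality [17] states that $\operatorname{tr}(\sqrt A-\sqrt B)^2\le\operatorname{tr}|A-B|$ for $A,B\ge0$. For states it becomes
$$\operatorname{tr}\left(\sqrt\rho\sqrt\sigma\right)\ge1-\|\rho-\sigma\|_{\rm tr}. \tag{6}$$

Let $\mathbb E_W$ denote the uniform average over the Hermitian Pauli matrices $W$ of a system of qubits $A$. We use two standard twirling identities. The first is
$$\mathbb E_W\,W Y_{AB}W=\pi_A\otimes\operatorname{tr}_AY_{AB}. \tag{7}$$
The second says that if $B=\sum_Vb_VV$ is the Pauli expansion of an operator, then
$$\mathbb E_W\,(WBW)\,Y\,(WBW)^\dagger=\sum_V|b_V|^2\,VYV. \tag{8}$$

Suppose that $0\le T\le\mathbb I$ and $S\ge wT$, where $w>0$. For every $c>0$,
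$$(S+c)^{-1}\le(wT+c)^{-1}\le\frac1c\left(\mathbb I-\frac{w}{w+c}\,T\right). \tag{9}$$
The first step holds because inversion reverses the order of positive definite operators. The second holds because the convex function $x\mapsto(wx+c)^{-1}$ lies below its chord on $[0,1]$.

For a random variable $K$ with probabilities $p_k$, the Shannon entropy is $H(K)$, and the Rényi entropy of order $s\ne1$ is $H_s(K)=\frac1{1-s}\log\sum_kp_k^s$. In particular,
$$H_{1/2}(K)=2\log\sum_k\sqrt{p_k}\ \le\ \log|K|.$$

## III. Information-Theoretically Secure Encryption with Few Keys

We use the model of [11], in which a key encrypts a single message and there is no interaction. The message system $M$ consists of $n$ qubits, the ciphertext system is $C$, and the adversary holds an arbitrary system $E$.

**Definition 1.** An *encryption scheme* consists of a random variable $K$, taking finitely many values $k$ with probabilities $p_k>0$, and quantum channels $\Gamma^k_{\sf Enc}:M\to C$ and $\Gamma^k_{\sf Dec}:C\to M$. We write $\Gamma^K_{\sf Enc}=\sum_kp_k\Gamma^k_{\sf Enc}$.

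**Definition 2** (Correctness). A scheme has *correctness error* $\gamma$ if, for every key $k$ and every state $\rho_{ME}$,
$$\left\|\Gamma^k_{\sf Dec}\circ\Gamma^k_{\sf Enc}(\rho_{ME})-\rho_{ME}\right\|_{\rm tr}\le\gamma .$$

**Definition 3** (Secrecy). A scheme has *pairwise secrecy error* $\epsilon$ if
$$\left\|\Gamma^K_{\sf Enc}(\rho_{ME})-\Gamma^K_{\sf Enc}(\rho'_{ME})\right\|_{\rm tr}\le\epsilon$$
for all states with $\rho_E=\rho'_E$. It has *fixed-state secrecy error* $\epsilon$ if there is a state $\Omega_C$ such that, for all $\rho_{ME}$,
$$\left\|\Gamma^K_{\sf Enc}(\rho_{ME})-\Omega_C\otimes\rho_E\right\|_{\rm tr}\le\epsilon .$$

Taking $\rho'_{ME}=\pi_M\otimes\rho_E$ shows that pairwise secrecy implies fixed-state secrecy with the same error. The converse holds with a factor of two [11]. That factor matters at our level of accuracy, so we treat the two notions separately.

**Example 1.** Encrypt by $\rho\mapsto(1-\gamma)\rho+\gamma\pi$, and let decryption do nothing. This scheme has one key, correctness error $\gamma$, and pairwise secrecy error $1-\gamma$. Hence no secret is needed when $\epsilon+\gamma\ge1$.

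From now on $\epsilon,\gamma\ge0$ and $\epsilon+\gamma<1$. Write $\epsilon=\sin^2\alpha$ and $\gamma=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2)$. Then
$$\alpha+\beta<\pi/2,\qquad \Lambda=\cos^2(\alpha+\beta),\qquad 0<\Lambda\le1-\epsilon .$$

The next scheme completely randomizes only a subspace of relative dimension about $\Lambda$. The sender increases the weight of that subspace to at least $1-\epsilon$. This is done coherently, so it costs only an angle $\beta$ in correctness.

**Theorem 4.** Let $\epsilon+\gamma<1$. There are schemes on $n$ qubits with a uniform key, correctness error $\gamma$, and a ciphertext of $n$ qubits and $2n$ classical bits, that have respectively

(a) pairwise secrecy error $\epsilon$ and $|K|<\Lambda4^n+2\cdot2^n$;

(b) fixed-state secrecy error $\epsilon$ and $|K|<(1-\epsilon)\Lambda4^n+3\cdot2^n$.

*Proof.* Let $r=\lceil\Lambda d\rceil$, and define $\theta\in[0,\alpha+\beta]$ by $\cos^2\theta=r/d$. Put
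$$\varphi=\min\{\alpha,\theta\},\qquad q=\cos^2\varphi=\max\{1-\epsilon,\ r/d\}.$$
Then $0\le\theta-\varphi\le\beta$. Take $N=d$ in case (a) and $N=\lceil(1-\epsilon)d\rceil$ in case (b). Since $\Lambda\le1-\epsilon$, in both cases
$$r\le qd\le N\le d .$$

Number the computational basis $|1\rangle,\dots,|d\rangle$. Let $P$ and $\Pi$ project onto the first $r$ and the first $N$ basis vectors, respectively, and let $P^\perp=\mathbb I-P$. Let $X$ permute the first $N$ basis vectors cyclically and fix the others. Let $Z$ multiply $|j\rangle$ by $e^{2\pi ij/(r+1)}$ for $1\le j\le r$ and fix the others. The key is a uniformly random pair
$$k=(a,b)\in\mathbb Z_N\times\mathbb Z_{r+1},$$
and we set $U_k=Z^bX^a$. The number of keys is $N(r+1)<N\Lambda d+2d$, which gives both stated bounds.

Define
$$F=\frac{\cos\varphi}{\cos\theta}\,P+\frac{\sin\varphi}{\sin\theta}\,P^\perp ,$$
with $F=\mathbb I$ if $\theta=0$. Then
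$$\operatorname{tr}F^2=d,\qquad \operatorname{tr}F=d\cos(\theta-\varphi). \tag{10}$$
The encryption map is
$$\Gamma^k_{\sf Enc}(Y)=\mathbb E_W\ |W\rangle\langle W|\otimes FU_kW\,Y\,WU_k^\dagger F ,$$
where the first register holds the $2n$-bit name of $W$. This map is completely positive. It preserves the trace because $\mathbb E_W\,WU_k^\dagger F^2U_kW=\mathbb I$ by Eqs. (7) and (10). To decrypt, the receiver reads $W$ and applies $WU_k^\dagger$ to the qubits.

We first check correctness. The channel $\Gamma^k_{\sf Dec}\circ\Gamma^k_{\sf Enc}$ is the twirl in Eq. (8) with $B=U_k^\dagger FU_k$. It is therefore a mixture of Pauli conjugations in which the identity has weight
$$\left(\operatorname{tr}F/d\right)^2=\cos^2(\theta-\varphi)\ge\cos^2\beta=1-\gamma .$$
By Eq. (5), the correctness error is at most $\gamma$.

We next check secrecy. The eigenspaces of $Z$ are the lines spanned by $|1\rangle,\dots,|r\rangle$ and the range of $P^\perp$. Hence
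$$\mathbb E_b\,Z^bYZ^{-b}=\sum_{j\le r}\langle j|Y|j\rangle\,|j\rangle\langle j|+P^\perp YP^\perp .$$
For $j\le r$ we have $\mathbb E_a\langle j|X^aYX^{-a}|j\rangle=\operatorname{tr}(\Pi Y)/N$ and $F|j\rangle=\sqrt{qd/r}\,|j\rangle$. It follows that
$$\mathbb E_k\,FU_kYU_k^\dagger F=\frac{qd}{N}\operatorname{tr}(\Pi Y)\,\frac Pr+\mathbb E_a\,FP^\perp X^aYX^{-a}P^\perp F .$$
The last term is a completely positive map of $Y$. Thus every $\rho_{ME}$ satisfies $\Gamma^K_{\sf Enc}(\rho_{ME})\ge\tau$, where
$$\tau=\mathbb E_W\ |W\rangle\langle W|\otimes\frac Pr\otimes\frac{qd}{N}\operatorname{tr}_M\!\left[(W\Pi W\otimes\mathbb I_E)\,\rho_{ME}\right]\ \ge 0 .$$
Eq. (7) gives $\operatorname{tr}\tau=q\ge1-\epsilon$. Let $\Omega=\mathbb E_W|W\rangle\langle W|\otimes P/r$.

In case (a), $\Pi=\mathbb I$ and $\tau=q\,\Omega\otimes\rho_E$. This operator depends only on $\rho_E$, so Eq. (5) gives pairwise secrecy error $\epsilon$.

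In case (b), $\frac{qd}{N}W\Pi W\le\mathbb I$ implies $\tau\le\Omega\otimes\rho_E$. So Eq. (5) gives fixed-state secrecy error $\epsilon$. $\square$

A simpler scheme will suffice when the key is measured by its Shannon entropy.

**Example 2.** Let $t=\epsilon/(1-\gamma)$. With probability $t$ the key is a special symbol, and the parties use Example 1. Otherwise the key is a uniformly random Pauli matrix, used as a one-time pad. Every key has correctness error at most $\gamma$. The average channel is $\rho\mapsto\epsilon\rho+(1-\epsilon)\pi$, so the pairwise secrecy error is at most $\epsilon$. The entropy of the key is at most $2n(1-t)+1$.

## IV. Optimal Quantum Shannon Impossibility

Fix a scheme on $n$ qubits with correctness error $\gamma$, and let $R$ be a reference system of $n$ qubits. Define the following operators on $RC$:
$$\rho^k=\Gamma^k_{\sf Enc}(\Phi_{RM}),\qquad \rho=\sum_kp_k\rho^k,\qquad T_k=(\Gamma^k_{\sf Dec})^\dagger(\Phi_{RM}).$$
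The test $T_k$ decrypts with the key $k$ and checks for $\Phi$. For every state $\Omega_C$,
$$0\le T_k\le\mathbb I,\qquad\operatorname{tr}(T_k\rho^k)\ge1-\gamma,\qquad\operatorname{tr}\left[T_k(\pi_R\otimes\Omega)\right]=4^{-n}. \tag{11}$$
The first property holds because the adjoint of a channel is unital and completely positive. The second follows from correctness. The third holds because $\operatorname{tr}[\Phi(\pi\otimes\omega)]=d^{-2}$ for every state $\omega$.

We need two lemmas. The first combines these tests into one observable that does not depend on the key. Put
$$h=2^{H_{1/2}(K)},\qquad\kappa=h/4^n .$$

**Lemma 5.** There is an operator $S\ge0$ on $RC$ such that, for every state $\Omega_C$ and every $c>0$,
$$\operatorname{tr}\left[S(\pi_R\otimes\Omega)\right]=\kappa,\qquad\operatorname{tr}\left[\rho\,(S+c)^{-1}\right]\le\frac{c+\gamma}{c(1+c)} .$$

*Proof.* Let $w_k=\sqrt{hp_k}$ and $S=\sum_kw_kT_k$. Since $\sum_k\sqrt{p_k}=\sqrt h$, we have
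$$\sum_kw_k=h,\qquad\sum_k\frac{p_k}{w_k}=1 .$$
The first claim now follows from Eq. (11). For the second,
$$\begin{aligned}
c\operatorname{tr}\left[\rho(S+c)^{-1}\right]
&\overset{(a)}{\le}1-(1-\gamma)\sum_k\frac{p_k}{1+c/w_k}\\
&\overset{(b)}{\le}1-\frac{1-\gamma}{1+c}=\frac{c+\gamma}{1+c}.
\end{aligned}$$
Here $(a)$ applies Eq. (9) and Eq. (11) to each $\rho^k$, using $S\ge w_kT_k$. Step $(b)$ is Jensen's inequality for the convex function $y\mapsto1/(1+cy)$ at the points $y=1/w_k$. $\square$

**Lemma 6.** Let $\epsilon+\gamma<1$. Suppose that $\lambda\ge0$ satisfies
$$1-\epsilon\le(\lambda+c)\,\frac{c+\gamma}{c(1+c)}\qquad\text{for all }c>0 .$$
Then $\lambda\ge\Lambda$.

*Proof.* Solve for $\lambda$ and substitute $t=c+\gamma$. For all $t>\gamma$ we get
$$\lambda\ge(1-\epsilon)(1-\gamma)+\epsilon\gamma-\epsilon t-\frac{(1-\epsilon)\gamma(1-\gamma)}{t}.$$
If $\epsilon\gamma>0$, choose $t=\sqrt{(1-\epsilon)\gamma(1-\gamma)/\epsilon}$. This exceeds $\gamma$ because $(1-\epsilon)(1-\gamma)>\epsilon\gamma$, and it makes the right side equal to $\Lambda$. If $\gamma=0$, let $t\to0$. If $\epsilon=0$, let $t\to\infty$. $\square$

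We can now prove the main result.

**Theorem 8.** Let $\epsilon+\gamma<1$, and consider a scheme on $n$ qubits with correctness error $\gamma$.

(a) If it has pairwise secrecy error $\epsilon$, then
$$\log|K|\ge H_{1/2}(K)\ge2n+\log\Lambda .$$

(b) If it has fixed-state secrecy error $\epsilon$, then
$$\log|K|\ge H_{1/2}(K)\ge2n+\log\Lambda+\log(1-\epsilon).$$

*Proof.* (a) Let $W$ be a Pauli matrix on $R$. The state $W\rho W$ is the encryption of $W\Phi W$, which has the same marginal on $R$ as $\Phi$. Pairwise secrecy gives
$$\|\rho-W\rho W\|_{\rm tr}\le\epsilon . \tag{12}$$
We average the square roots of these states. By Eq. (7),
$$G:=\mathbb E_W\,W\sqrt\rho\,W=\pi_R\otimes\operatorname{tr}_R\sqrt\rho .$$
Let $g=\operatorname{tr}(\sqrt\rho\,G)$. Eqs. (6) and (12) give $g\ge1-\epsilon$. The product form of $G$ gives $\operatorname{tr}G^2=g$. Hence
$$G^2=g\;\pi_R\otimes\Omega$$
for a state $\Omega$ proportional to $(\operatorname{tr}_R\sqrt\rho)^2$. (This state is known as the optimizer of the Petz conditional Rényi entropy of order $1/2$ [18].)

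Take $S$ from Lemma 5. The Cauchy–Schwarz inequality for the operators $(S+c)^{-1/2}\sqrt\rho$ and $(S+c)^{1/2}G$ yields
$$g^2\le\operatorname{tr}\left[\rho(S+c)^{-1}\right]\operatorname{tr}\left[G^2(S+c)\right]\le\frac{c+\gamma}{c(1+c)}\;g\,(\kappa+c).$$
Divide by $g$ and use $g\ge1-\epsilon$. Lemma 6 with $\lambda=\kappa$ gives $\kappa\ge\Lambda$.

(b) Let $\Omega$ be the state in the definition of fixed-state secrecy, and let $\sigma=\pi_R\otimes\Omega$. Then $\|\rho-\sigma\|_{\rm tr}\le\epsilon$. Measuring $S$ on $\rho$ and on $\sigma$ gives distributions $\nu$ and $\nu'$ on the eigenvalues of $S$, at statistical distance at most $\epsilon$. Thus we can choose a function $\mu$ with
$$0\le\mu\le\min\{\nu,\nu'\},\qquad\sum_x\mu(x)=1-\epsilon .$$
By the Cauchy–Schwarz inequality and Lemma 5,
$$(1-\epsilon)^2\le\sum_x\frac{\mu(x)}{x+c}\ \sum_x\mu(x)(x+c)\le\frac{c+\gamma}{c(1+c)}\,\big(\kappa+c(1-\epsilon)\big).$$
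We used $\mu\le\nu$ in the first sum, and $\mu\le\nu'$ to bound $\sum_xx\mu(x)$ by $\kappa$. Divide by $1-\epsilon$ and apply Lemma 6 with $\lambda=\kappa/(1-\epsilon)$. $\square$

Theorems 4 and 8 together prove Eqs. (3) and (4).

**Remark.** The order $1/2$ in part (a) cannot be raised. Take Example 2 with $\gamma=0$ and fixed $0<\epsilon<1$. For $1/2<s<1$,
$$H_s(K)=2n+\frac{s}{1-s}\log(1-\epsilon)+o(1).$$
For large $n$ this is less than $2n+\log(1-\epsilon)$. Entropies of higher order are no larger.

For the Shannon entropy, the errors affect the leading term.

**Theorem 9.** Let $\epsilon+\gamma<1$. Every scheme on $n$ qubits with correctness error $\gamma$ and secrecy error $\epsilon$, in either sense, satisfies
$$H(K)\ge2n\left(1-\frac{\epsilon}{1-\gamma}\right)-\frac{6}{1-\gamma}.$$
Some such scheme has $H(K)\le2n\left(1-\frac{\epsilon}{1-\gamma}\right)+1$.

*Proof.* The upper bound is Example 2. For the lower bound it is enough to assume fixed-state secrecy, so that $\|\rho-\sigma\|_{\rm tr}\le\epsilon$ with $\sigma=\pi_R\otimes\Omega$.

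For $x\ge0$, let $K_x=\{k:p_k\ge2^{-x}\}$ and $t(x)=\Pr(K\in K_x)$. Then $|K_x|\le2^x$. Put
$$S_x=\sum_{k\in K_x}T_k,\qquad c=2^{x/2-n},\qquad Q=\mathbb I-c(S_x+c)^{-1}.$$
We have $0\le Q\le\mathbb I$ and $Q\le S_x/c$. By Eq. (9), $Q\ge T_k/(1+c)$ for each $k\in K_x$. Eq. (11) therefore gives
$$\operatorname{tr}(Q\rho)\ge\frac{(1-\gamma)t(x)}{1+c}\ge(1-\gamma)t(x)-c,\qquad\operatorname{tr}(Q\sigma)\le\frac{2^{x-2n}}{c}=c .$$
Secrecy now implies $(1-\gamma)t(x)\le\epsilon+2\cdot2^{x/2-n}$. Since $1-t(x)$ is the probability that $\log(1/p_K)>x$,
$$H(K)\ge\int_0^{2n}\big(1-t(x)\big)\,dx\ge2n\left(1-\frac\epsilon{1-\gamma}\right)-\frac{4}{(1-\gamma)\ln2}.$$
Finally, $4/\ln 2<6$. $\square$

We end with classical messages $m\in\{0,1\}^{2n}$. A scheme now consists of ciphertext states $\rho^k_m$ and decoding measurements $\{D^k_m\}_m$. It has correctness error $\gamma$ if $\operatorname{tr}(D^k_m\rho^k_m)\ge1-\gamma$ for all $k$ and $m$. It has pairwise secrecy error $\epsilon$ if any two of the states $\rho_m=\sum_kp_k\rho^k_m$ are within trace distance $\epsilon$.

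**Theorem 10.** Let $\epsilon+\gamma<1$. The least number of keys needed to encrypt $2n$ classical bits into a quantum ciphertext, with correctness error $\gamma$ and pairwise secrecy error $\epsilon$, satisfies both bounds in Eq. (3). If the ciphertext is classical, then $|K|\ge(1-\epsilon-\gamma)4^n$.

*Proof.* For the upper bound we use the superdense coding reduction of [4, 11]. Encode $m$ as one of the $4^n$ Bell states on $RM$, encrypt $M$ by Theorem 4(a), and send $R$ together with the ciphertext. The receiver decrypts and measures in the Bell basis. Correctness carries over directly. Secrecy carries over because all Bell states have the same marginal on $R$.

For the lower bound, let $R$ consist of $2n$ qubits, and set
$$\rho^k=4^{-n}\sum_m|m\rangle\langle m|\otimes\rho^k_m,\qquad T_k=\sum_m|m\rangle\langle m|\otimes D^k_m .$$
These operators satisfy Eq. (11). Conjugation by a Pauli matrix on $R$ only permutes the projectors $|m\rangle\langle m|$, so Eq. (12) holds as well. The proofs of Lemma 5 and Theorem 8(a) use nothing else about the scheme, so $|K|\ge\Lambda4^n$.

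The last statement is the usual classical argument (cf. [2]). For a classical ciphertext we may take all the $T_k$ to be diagonal. Their entrywise maximum is a test that accepts $\rho$ with probability at least $1-\gamma$. For any fixed message $m_0$, it accepts $\pi_R\otimes\rho_{m_0}$ with probability at most $|K|/4^n$. These two states are within trace distance $\epsilon$, which gives the claim. $\square$

## V. Discussion

For fixed errors with $\epsilon+\gamma<1$, we have determined the optimal key length within $O(2^{-n})$ bits, under both definitions of secrecy against entangled adversaries.

To compare with Eq. (2), note that
$$1-\gamma-\Lambda=\sin\alpha\,\sin(\alpha+2\beta)\le\sqrt\epsilon,\qquad\epsilon\Lambda\le\epsilon(1-\epsilon)\le0.39\sqrt\epsilon .$$
Hence, for every $\epsilon>0$ in our range,
$$\Lambda>(1-\epsilon)\Lambda\ge1-\gamma-1.39\sqrt\epsilon>1-\gamma-\sqrt{2\epsilon}.$$
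For example, at $\epsilon=\gamma=1/4$, Eq. (2) requires about $0.043\cdot4^n$ keys. The optimal coefficients are $1/4$ for pairwise secrecy and $3/16$ for fixed-state secrecy.

Lai and Chung attributed the gap between Eqs. (1) and (2) to conversions between fidelity and trace distance. At $\gamma=0$ that loss can indeed be removed. Eq. (4) shows that the Desrosiers–Dupuis bound is asymptotically attained for fixed-state secrecy, and Eq. (3) raises it to $2n+\log(1-\epsilon)$ for pairwise secrecy. For fixed $0<\gamma<1$, however,
$$\Lambda=1-\gamma-2\sqrt{\gamma(1-\gamma)\epsilon}+O(\epsilon),$$
so a loss of order $\sqrt\epsilon$ is unavoidable. Moreover,
$$1-\epsilon-\gamma-\Lambda=2\sqrt{\epsilon\gamma\Lambda}.$$
Thus the classical coefficient $1-\epsilon-\gamma$ fails for quantum ciphertexts whenever both errors are positive and $n$ is large.

Our optimal schemes append $2n$ classical bits to the ciphertext. We have not determined whether the same tradeoff can be reached with a ciphertext of only $n$ qubits.
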